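\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\usepackage[margin=1.15in]{geometry}
\usepackage{enumitem}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{assumption}{Assumption}[section]

\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\A}{\mathcal A}
\newcommand{\F}{\mathcal F}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}

\title[From Interior to Global Equilibrium]{From Interior to Global Equilibrium:\\
Centrality Pricing by Symmetric Interoperable Platforms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Li, Sun, Song, and Wu (2026) find that two symmetric platforms charge central consumers a premium exactly when interoperability exceeds substitutability. Their analysis is confined to symmetric equilibria and to prices at which demand is interior. We remove both restrictions while keeping their linear-quadratic utility, undirected network, valuations above cost, and stability condition. Their Katz--Bonacich price survives every deviation, including those that drive some purchases to zero, and it is the only pure-strategy subgame-perfect equilibrium of the duopoly. With any number of symmetric platforms, under the corresponding stability condition, the analogous price is a strict equilibrium and the only symmetric pure one. It is the only pure equilibrium of any kind under an explicit inequality, which always holds when interoperability is at least as large as substitutability. With three or more platforms, uniqueness remains open when that inequality fails.

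\medskip
\noindent\textit{JEL Classifications:} C72; D43; D85; L13; L14

\noindent\textit{Keywords:} Social networks; interoperability; personalized pricing; corner solutions; equilibrium uniqueness.
\end{abstract}

\maketitle

\section{Introduction}

Article 7 of the European Union's Digital Markets Act obliges gatekeepers to connect their designated messaging services to rivals that request it. Behind the rule lies a concern about exclusion. Where a service is worth more when one's friends use it, whole communities may settle on one provider and leave the others with no customers there. A theory of pricing under interoperability should allow such outcomes and say whether they arise.

\citet{LSSW} give an elegant account of how interoperability affects personalized prices. In their model, two symmetric platforms sell divisible services to consumers in a social network. A parameter $\beta$ measures substitutability, and a parameter $\theta$ measures how much network benefit crosses from one platform to the other. Their main result (Proposition 4.2 and Corollary 4.1) expresses the symmetric equilibrium price through Katz--Bonacich centrality, with a coefficient that has the sign of $\theta-\beta$. The result is derived from the linear demand system that applies when no nonnegativity constraint binds.

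Two questions remain. First, is that price an equilibrium when platforms may post any prices they like? A large deviation can push some purchases to zero. Demand then has kinks, and a solution of the interior first-order conditions need not be a best response (Example~\ref{ex:kink}). Second, are there other equilibria? The platforms might split the network between them, or one might price so as to keep the other just out of some neighborhoods. The centrality formula would say nothing about such outcomes.

We answer both questions for the duopoly in pure strategies, with no assumption beyond those of \citet{LSSW}: symmetric platforms, valuations above cost, an undirected network with nonnegative weights, and network stability. Their price is a strict equilibrium of the unrestricted game, and there is no other pure-strategy equilibrium. Every consumer therefore buys from both platforms. The comparison of $\theta$ with $\beta$ determines the sign of centrality pricing without any selection among pure equilibria.

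We also allow any number $L$ of symmetric platforms, under the corresponding stability condition. The centrality price is always a strict equilibrium and the only symmetric pure one (Theorems~\ref{thm:price} and~\ref{thm:unique}). It is the only pure equilibrium of any kind whenever $\theta\ge\beta$, which covers the whole region of centrality premia. For $L\ge3$ and $\theta<\beta$, we prove uniqueness under an additional inequality. With identical consumers, that inequality holds on every regular network, and more generally whenever $\delta(1-\theta)$ times the largest degree is at most $1-\beta$, where $\delta$ is the strength of network effects. We do not know whether it can be dropped.

Existence has a simple source. At the candidate price, the rivals of any platform would sell a positive amount to every consumer if that platform left the market. An exact identity shows that this makes every kink costly to a deviator. Uniqueness is harder, because a platform that starts serving one consumer changes what it can charge all the others. We therefore construct one small deviation for each platform. In it, the platform enters wherever it is absent and adjusts its existing sales. The deviations are matched so that the unknown equilibrium quantities cancel from the sum of the marginal gains. What remains is positive, so some platform gains.

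The paper thus makes three contributions. It verifies the centrality price against all deviations, with an exact formula for the deviator's loss. It proves pure-strategy uniqueness for the duopoly throughout the stable parameter range. And it proves the same for any number of platforms when $\theta\ge\beta$ or when the additional inequality holds.

Section~\ref{sec:lit} discusses earlier work, and Section~\ref{sec:model} sets out the model. Section~\ref{sec:pricing} establishes the equilibrium, and Section~\ref{sec:unique} studies uniqueness. Proofs are in the appendices.

\section{Related Literature}\label{sec:lit}

Three bodies of work bear on our results.

The first concerns pricing in linear-quadratic network games, which build on \citet{BCZ}. \citet{CBO} and \citet{BQ} study monopoly, and \citet{BM} extend the monopoly problem to nonlinear utilities. \citet{CZZ18,CZZ22} derive centrality discounts under duopoly and oligopoly with product-specific network effects. The closest paper is \citet{LSSW}, to whom the duopoly model used here, its price formula, and the threshold $\theta=\beta$ are due. As a solution of first-order conditions, our $L$-platform formula is a routine extension of these calculations. What is new is its global optimality and its uniqueness when corners are allowed. At the consumption stage we use the familiar potential-function argument, as in \citet{BKD}.

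The second concerns segmentation and compatibility in network markets, a subject that goes back to \citet{KS}. \citet{BD} and \citet{Aoyagi} show that price competition with local network externalities can divide buyers between sellers. Buyers in those models choose which good to adopt. Our duopoly theorem shows that no such division occurs in a pure equilibrium when services are divisible and differentiated, platforms are symmetric, and network effects are stable.

The third concerns Bertrand competition when affine demand is extended to respect nonnegativity. \citet{FP} and \citet{FH} characterize multiproduct equilibria when products are substitutes. That hypothesis fails here, because a platform's sales to two linked consumers are complements. \citet{CV} show that, with three or more asymmetric firms, kinks can support a continuum of limit-pricing equilibria. This is why we must treat offers that a consumer is just willing to refuse. Describing local deviations by a linearized complementarity system is standard \citep{LPR}. Our contribution there is the construction of deviations whose gains can be signed.

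\section{Model}\label{sec:model}

There are $L\ge2$ platforms and $n$ consumers. The network is a symmetric matrix $G=(g_{ij})$ with nonnegative entries, zero diagonal, and spectral radius $\rho(G)$. Platforms simultaneously post price vectors $p^k\in\R^n$. As in \citet{LSSW}, subsidies are allowed. Consumers observe all prices and simultaneously choose quantities $x_i^k\ge0$. Consumer $i$ obtains
\begin{align*}
u_i={}&\sum_k(a_i-p_i^k)x_i^k-\frac12\sum_k(x_i^k)^2-\beta\sum_{k<l}x_i^kx_i^l\\
&+\delta\sum_k\sum_j g_{ij}\,x_i^k\Big(x_j^k+\theta\sum_{l\ne k}x_j^l\Big),
\end{align*}
where $\beta\in[0,1)$, $\theta\in[0,1]$, and $\delta\ge0$. Platform $k$ earns $\Pi^k=\ip{p^k-c}{x^k}$. Throughout, \emph{equilibrium} means subgame-perfect equilibrium in pure strategies.

\begin{assumption}[Platform symmetry and gains from trade]\label{ass:sym}
The vectors $a$ and $c$ are common to all platforms, and $r=a-c$ has strictly positive entries.
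\end{assumption}

\begin{assumption}[Network stability]\label{ass:stab}
\[
\delta\,[1+(L-1)\theta]\,\rho(G)<1+(L-1)\beta
\quad\text{and}\quad
\delta(1-\theta)\rho(G)<1-\beta .
\]
\end{assumption}

For $L=2$, these are exactly the hypotheses of Proposition 4.2 in \citet{LSSW}.

Vector inequalities are entrywise, and $y\gg0$ means that all entries of $y$ are positive. A \emph{profile} is a list $z=(z^1,\dots,z^L)$ of vectors in $\R^n$, so its entries are indexed by consumer--platform pairs $(i,k)$. We write $\sigma(z)=\sum_kz^k$. For $y\in\R^n$, we write $[y]$ for the profile $(y,\dots,y)$. Define the commuting symmetric matrices
\begin{gather*}
K=(1-\beta)I-\delta(1-\theta)G,\qquad C=\beta I-\delta\theta G,\\
D=K+LC,\qquad E=K+(L-1)C,\qquad V=K+E,
\end{gather*}
and the symmetric operator $H$ on profiles given by
\[
(Hz)^k=Kz^k+C\sigma(z).
\]
Direct calculation gives $H[y]=[Dy]$ and
\begin{equation}\label{eq:VDE}
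(L+1)E=V+(L-1)D .
\end{equation}

\begin{lemma}[Consequences of stability]\label{lem:stab}
Suppose Assumption~\ref{ass:stab} holds. For every $t\in[0,L]$, the matrix $K+tC$ is positive definite with nonpositive off-diagonal entries. It and its principal submatrices have nonnegative inverses with positive diagonals. There is a vector $\varphi\gg0$ with $(K+tC)\varphi\gg0$ for all $t\in[0,L]$. Finally, $H$ is positive definite.
\end{lemma}

The lemma applies to $K$, $D$, $E$, and $V/2$.

\section{Equilibrium Pricing}\label{sec:pricing}

We begin with demand at arbitrary prices.

\begin{proposition}[Consumption at all prices]\label{prop:cons}
Suppose Assumption~\ref{ass:stab} holds. Every price profile $p$ induces a unique consumption equilibrium $x$. It is characterized by
\begin{equation}\label{eq:lcp}
x\ge0,\qquad \mu:=Hx-[a]+p\ge0,\qquad \ip{x}{\mu}=0 .
\end{equation}
\end{proposition}

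The slack $\mu_i^k$ is the amount by which $p_i^k$ exceeds consumer $i$'s marginal willingness to pay for platform $k$. It vanishes wherever a sale is made, so
\begin{equation}\label{eq:profit}
\Pi^k=\ip{x^k}{r-(Hx)^k}.
\end{equation}

Interior first-order conditions do not identify best responses in this game.

\begin{example}[An interior optimum that is not a best response]\label{ex:kink}
Let $L=n=2$, $g_{12}=1$, $\beta=0$, $\theta=1$, $\delta=2/5$, and $r=\one$. Both assumptions hold. Suppose platform 2 charges each consumer $a_i+2/5$. If platform 1 prices so as to sell $q$ to each consumer, then platform 2 sells $\frac23\max\{q-1,0\}$ to each. Platform 1's profit per consumer is
\[
q\Big(1-\tfrac35q+\tfrac4{15}\max\{q-1,0\}\Big).
\]
The interior first-order conditions hold at $q=11/10$, where all quantities are positive and this profit is $121/300$. But $q=5/6$ leaves the rival with no sales and yields $125/300$.
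\end{example}

Our first theorem shows that no such deviation is profitable at the centrality price. Let $b(G,\alpha,y)=(I-\alpha G)^{-1}y$ denote weighted Katz--Bonacich centrality, and set
\[
\kappa_\beta=2+(L-3)\beta,\qquad \kappa_\theta=2+(L-3)\theta,\qquad \alpha=\delta\kappa_\theta/\kappa_\beta .
\]
Also let
\[
h=V^{-1}r,\qquad Q=KDE^{-1}.
\]
By Lemma~\ref{lem:stab}, $h\gg0$ and $Q$ is symmetric and positive definite.

\begin{theorem}[Global equilibrium price]\label{thm:price}
Suppose Assumptions~\ref{ass:sym} and~\ref{ass:stab} hold, and let $L\ge2$. It is an equilibrium for every platform to post $p^*=c+Kh$, that is,
\begin{equation}\label{eq:price}
\boxed{\;p^*=c+\frac{1-\beta}{\kappa_\beta}\,r+\frac{(L-1)(\theta-\beta)}{\kappa_\beta\kappa_\theta}\,\big(b(G,\alpha,r)-r\big).\;}
\end{equation}
Each platform then sells
\[
x^*=\frac{D^{-1}r+(L-1)h}{L+1}\gg0
\]
and earns $\Pi^*=\ip{x^*}{Qx^*}$.

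Suppose one platform deviates to any price vector in $\R^n$. Let $q$ be its sales, and let $\nu\ge0$ be the common slack vector of its rivals. Its profit $\Pi$ satisfies
\begin{equation}\label{eq:loss}
\Pi^*-\Pi=\ip{q-x^*}{Q(q-x^*)}+(L-1)\Big(\ip{h}{\nu}+\ip{\nu}{E^{-1}\nu}\Big).
\end{equation}
In particular, $p^*$ is the unique best response when all rivals post $p^*$.
\end{theorem}

For $L=2$, formula \eqref{eq:price} is that of \citet{LSSW}. The first term in \eqref{eq:loss} is the loss that their interior analysis captures. The second appears only when the deviation prices the rivals out at some consumer. The vector $h=E^{-1}(a-p^*)$ is what each rival would sell if the deviator sold nothing. Because it is positive, leaving the interior region can only add to the loss.

\section{Uniqueness of Equilibrium}\label{sec:unique}

We now consider all pure equilibria, symmetric or not, with any pattern of purchases.

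\begin{theorem}[Uniqueness]\label{thm:unique}
Suppose Assumptions~\ref{ass:sym} and~\ref{ass:stab} hold.
\begin{enumerate}[label=(\roman*)]
\item If $L=2$, the equilibrium of Theorem~\ref{thm:price} is the only pure-strategy equilibrium.
\item The same is true for every $L\ge2$ if
\begin{equation}\label{eq:star}
D^{-1}Kr\ge0 .
\end{equation}
\item For every $L\ge2$, with or without \eqref{eq:star}, it is the only pure-strategy equilibrium in which each consumer buys from all platforms or from none. In particular, it is the only symmetric one.
\end{enumerate}
\end{theorem}

\begin{corollary}[Conditions on primitives]\label{cor:prim}
Suppose Assumptions~\ref{ass:sym} and~\ref{ass:stab} hold. For every $L\ge2$, the pure-strategy equilibrium is unique in each of the following cases:
\begin{enumerate}[label=(\alph*)]
\item $\theta\ge\beta$;
\item $\delta(1-\theta)\sum_jg_{ij}r_j\le(1-\beta)r_i$ for every $i$.
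\end{enumerate}
If all $r_i$ are equal, (b) reads $\delta(1-\theta)\max_i\sum_jg_{ij}\le1-\beta$, and it holds on every regular network.
\end{corollary}

The centrality reversal is therefore a property of every pure equilibrium in these cases.

\begin{corollary}[Discounts and premia in every pure equilibrium]\label{cor:sign}
Suppose Assumptions~\ref{ass:sym} and~\ref{ass:stab} hold, with $a_i=a_0$ and $c_i=c_0$ for all $i$. Suppose also that $L=2$, or $\theta\ge\beta$, or \eqref{eq:star} holds. Let $b=b(G,\alpha,\one)$. In every pure-strategy equilibrium, each consumer buys from every platform, and
\[
p_i^k-p_j^k=\frac{(L-1)(\theta-\beta)}{\kappa_\beta\kappa_\theta}\,(a_0-c_0)(b_i-b_j)
\]
for all $i,j,k$. Prices fall with centrality if $\theta<\beta$, rise with it if $\theta>\beta$, and are uniform if $\theta=\beta$.
\end{corollary}

We next describe the argument, maintaining both assumptions. Fix an equilibrium with consumption $x$ and slack $\mu$. Divide the consumer--platform pairs into
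\begin{gather*}
\A=\{(i,k):x_i^k>0\},\\
\F_0=\{(i,k):x_i^k=\mu_i^k=0\},\qquad
\F_+=\{(i,k):\mu_i^k>0\},
\end{gather*}
and let $\F=\F_0\cup\F_+$ be the set of inactive pairs. The pairs in $\F_0$ are the kinks at which limit pricing could occur. The goal is to show that $\F$ is empty.

Call a profile $\psi$ a \emph{$k$-response} if, at every pair $(i,l)$ with $l\ne k$,
\begin{equation}\label{eq:resp}
\begin{cases}
(H\psi)_i^l=0 & \text{if }(i,l)\in\A,\\
\psi_i^l=0 & \text{if }(i,l)\in\F_+,\\
\psi_i^l\ge0,\quad (H\psi)_i^l\ge0,\quad \psi_i^l\,(H\psi)_i^l=0 & \text{if }(i,l)\in\F_0.
\end{cases}
\end{equation}
Such a profile describes how consumption moves when platform $k$ shifts its sales in the direction $\psi^k$ and its rivals keep their prices.

\begin{lemma}[Adding up unilateral deviations]\label{lem:test}
In any equilibrium, the following hold.
\begin{enumerate}[label=(\alph*)]
\item If $\psi$ is a $k$-response with $\psi_i^k\ge0$ whenever $(i,k)\in\F$, then
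\[
\ip{\psi^k}{r-(Hx)^k}-\ip{x^k}{(H\psi)^k}\le0 .
\]
\item For each $k$, let $\psi_k$ be a $k$-response. Define profiles $v$ and $w$ by $v^k=(\psi_k)^k$ and $w=v+\sum_k\psi_k$. If $v\ge0$ on $\F$ and $Hw=0$ on $\A$, then $\ip{r}{\sigma(v)}\le0$.
\end{enumerate}
\end{lemma}

Part (b) depends on the equilibrium only through the sets $\A$, $\F_0$, and $\F_+$. To contradict it, we use the following bound.

\begin{lemma}[Allocations with missing services]\label{lem:alloc}
Let $f\in\R^n$ satisfy $Kf\ge0$ and $Df\ge0$, and let $\A$ be any set of pairs. Let $X$ be the unique profile with $X=0$ off $\A$ and $HX=[Df]$ on $\A$. Then
\[
X\ge0,\qquad \sigma(X)\le Lf,\qquad HX\le[Df].
\]
\end{lemma}

For two platforms, we apply Lemma~\ref{lem:alloc} with $f=\varphi$ and complete the deviations by solving a quadratic program. A maximum principle then shows that $\sigma(v)$ is nonnegative and nonzero whenever $\F\ne\emptyset$. For general $L$, a different construction gives the next result.

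\begin{proposition}[An entry test]\label{prop:entry}
Fix an equilibrium. Let $X$ be the unique profile with $X=0$ on $\F$ and $HX=[r]$ on $\A$. If $HX\le[r]$ on $\F$, then $\F$ is empty.
\end{proposition}

The profile $X$ solves the consumers' first-order conditions when the active services are sold at cost and the others are withheld. The hypothesis says that, at $X$, a first unit of each withheld service is worth at least its cost. By Lemma~\ref{lem:alloc}, condition \eqref{eq:star} guarantees this for every pattern of purchases.

Two matters are left open. We do not study mixed pricing strategies. And when $L\ge3$, $\theta<\beta$, and \eqref{eq:star} fails, we have neither ruled out nor found additional pure equilibria. By Theorem~\ref{thm:unique}(iii), any such equilibrium would have a consumer who buys from some platforms but not from all.

\appendix

\section{Proofs for the Model and Consumption Stage}

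\subsection{Proof of Lemma~\ref{lem:stab}}

We have
\[
K+tC=[1+(t-1)\beta]I-\delta[1+(t-1)\theta]G .
\]
Choose $\bar\rho>\rho(G)$ such that Assumption~\ref{ass:stab} still holds with $\bar\rho$ in place of $\rho(G)$. Interpolating between $t=0$ and $t=L$ gives
\[
0\le\delta[1+(t-1)\theta]\bar\rho<1+(t-1)\beta\qquad\text{for all }t\in[0,L].
\]
This gives positive definiteness and the sign of the off-diagonal entries. Principal submatrices of $G$ have spectral radius at most $\rho(G)$, so the claim about inverses follows from the Neumann series. The vector $\varphi=(\bar\rho I-G)^{-1}\one\gg0$ satisfies $G\varphi\le\bar\rho\varphi$, and hence $(K+tC)\varphi\gg0$. Finally, with $\bar z=\sigma(z)/L$,
\[
\ip{z}{Hz}=\sum_k\ip{z^k-\bar z}{K(z^k-\bar z)}+L\ip{\bar z}{D\bar z},
\]
which is positive for $z\ne0$. \qed

\subsection{Proof of Proposition~\ref{prop:cons}}

Since $\beta\in[0,1)$, each consumer's utility is strictly concave in her own bundle. Moreover, $\partial u_i/\partial x_i^k=a_i-p_i^k-(Hx)_i^k$. So $x$ is a Nash equilibrium of the consumption stage if and only if \eqref{eq:lcp} holds. These are also the necessary and sufficient conditions for maximizing $\ip{[a]-p}{x}-\frac12\ip{x}{Hx}$ over $x\ge0$. That problem has exactly one solution because $H$ is positive definite. \qed

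\section{Proofs for Equilibrium Pricing}

\subsection{Proof of Theorem~\ref{thm:price}}

\emph{The candidate.} We have $V=\kappa_\beta(I-\alpha G)$ and
\[
(1-\beta)\kappa_\theta-(1-\theta)\kappa_\beta=(L-1)(\theta-\beta).
\]
Hence $\kappa_\theta K=(1-\theta)V+(L-1)(\theta-\beta)I$, and
\[
Kh=\frac{1-\theta}{\kappa_\theta}\,r+\frac{(L-1)(\theta-\beta)}{\kappa_\beta\kappa_\theta}\,b(G,\alpha,r).
\]
The same scalar identity turns this into \eqref{eq:price}.

Next, $a-p^*=Vh-Kh=Eh$. By \eqref{eq:VDE}, $x^*=D^{-1}Eh$, and $x^*\gg0$ by Lemma~\ref{lem:stab}. Thus $[x^*]$ solves \eqref{eq:lcp} with zero slack when all platforms post $p^*$. Since $Qx^*=Kh=p^*-c$, each platform earns $\ip{x^*}{Qx^*}$.

\emph{Deviations.} Let one platform post any price vector and sell $q$. The consumption equilibrium is unique, so it is invariant under permutations of the rivals. They therefore sell a common vector $y$ with a common slack $\nu$. By \eqref{eq:lcp},
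\[
Ey+Cq=Eh+\nu,\qquad \nu\ge0,\qquad \ip{y}{\nu}=0 .
\]
So $y=h-E^{-1}Cq+E^{-1}\nu$. Taking the inner product with $\nu$ gives
\begin{equation}\label{eq:comp}
\ip{Cq}{E^{-1}\nu}=\ip{h}{\nu}+\ip{\nu}{E^{-1}\nu}.
\end{equation}
Expanding the products shows that $(K+C)E-(L-1)C^2=KD$. Therefore
\begin{equation}\label{eq:schur}
K+C-(L-1)CE^{-1}C=Q .
\end{equation}
Also, $r-(L-1)Ch=2Kh=2Qx^*$. By \eqref{eq:profit}, the deviator earns
\begin{align*}
\Pi&=\ip{q}{r-(K+C)q-(L-1)Cy}\\
&=\ip{q}{2Qx^*-Qq}-(L-1)\ip{Cq}{E^{-1}\nu}.
\end{align*}
Completing the square and using \eqref{eq:comp} gives \eqref{eq:loss}.

Every term on the right of \eqref{eq:loss} is nonnegative. The sum is zero only if $q=x^*$ and $\nu=0$. In that case $Ey=Dx^*-Cx^*=Ex^*$, so $y=x^*$. The deviator's own slack is zero because $q\gg0$, so its price is $a-Dx^*=p^*$. \qed

\section{Proofs for Uniqueness of Equilibrium}

\subsection{Proof of Lemma~\ref{lem:test}}

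(a) For small $t>0$, the profile $x+t\psi$ is nonnegative. Let platform $k$ post $a-(H(x+t\psi))^k$. At $x+t\psi$, its own slack is zero, and the slack of rival $l$ is $\mu^l+t(H\psi)^l$. By \eqref{eq:resp}, for small $t$ this slack is nonnegative and complementary to $x^l+t\psi^l$. So $x+t\psi$ is the consumption equilibrium after the deviation, and platform $k$ earns
\[
\ip{x^k+t\psi^k}{r-(Hx)^k-t(H\psi)^k}.
\]
At $t=0$ this is the equilibrium profit, by \eqref{eq:profit}. Its derivative at $t=0$ must therefore be nonpositive.

(b) For $l\ne k$, the vector $(H\psi_k)^l$ vanishes wherever $x^l$ is positive. Hence $\ip{x^k}{(H\psi_k)^k}=\ip{x}{H\psi_k}$. Summing (a) over $k$ and using the symmetry of $H$, we get
\[
0\ge\ip{r}{\sigma(v)}-\ip{v}{Hx}-\sum_k\ip{x}{H\psi_k}=\ip{r}{\sigma(v)}-\ip{x}{Hw}.
\]
The last inner product is zero, since $x=0$ on $\F$ and $Hw=0$ on $\A$. \qed

\subsection{Proof of Lemma~\ref{lem:alloc}}

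The profile $X$ exists and is unique because principal submatrices of $H$ are positive definite. Also $f=D^{-1}(Df)\ge0$. We construct a continuous map $T$ from the nonempty compact convex set
\[
P=\{z:z\ge0,\ \sigma(z)\le Lf\}
\]
to itself whose fixed point is $X$.

Define the $L\times L$ matrices $B=(1-\beta)I+\beta\one\one^\top$ and $\Theta=(1-\theta)I+\theta\one\one^\top$. If $z_i\in\R^L$ denotes consumer $i$'s bundle, then
\[
(Hz)_i=Bz_i-\Theta\,\delta\sum_jg_{ij}z_j .
\]
Put $d_\beta=1+(L-1)\beta$ and $d_\theta=1+(L-1)\theta$, so that
\begin{equation}\label{eq:dd}
(1-\beta)d_\theta-(1-\theta)d_\beta=L(\theta-\beta).
\end{equation}

Fix $z\in P$ and a consumer $i$. Let $y=\delta\sum_jg_{ij}z_j\ge0$, $\bar y=\one^\top y$, and $\omega=\delta(Gf)_i$. Then $\bar y\in[0,L\omega]$. The solution of $B\zeta=(Df)_i\one+\Theta y$ is
\[
\zeta=\frac{1-\theta}{1-\beta}\,y+\gamma(\bar y)\one,
\qquad
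\gamma(\bar y)=\frac1{d_\beta}\Big((Df)_i+\frac{\theta-\beta}{1-\beta}\,\bar y\Big).
\]
Since $(Df)_i=d_\beta f_i-d_\theta\omega$, identity \eqref{eq:dd} gives
\[
0\le\gamma(0)\le f_i,\qquad
\gamma(L\omega)=f_i-\frac{1-\theta}{1-\beta}\,\omega=\frac{(Kf)_i}{1-\beta}\ge0 .
\]
As $\gamma$ is affine, it follows that $\zeta\ge0$. The sum $\one^\top\zeta$ is also affine in $\bar y$. It is at most $Lf_i$ at $\bar y=0$ and equals $Lf_i$ at $\bar y=L\omega$. Hence $\one^\top\zeta\le Lf_i$.

Let $J=\{k:(i,k)\in\A\}$. Set $T(z)_i^k=0$ for $k\notin J$, and
\[
T(z)_i^k=\zeta^k+\frac{\beta}{1+(|J|-1)\beta}\sum_{l\notin J}\zeta^l\qquad\text{for }k\in J .
\]
Then $T(z)_i\ge0$. Since $|J|\beta\le1+(|J|-1)\beta$, we also have $\one^\top T(z)_i\le\one^\top\zeta$. So $T$ is an affine map from $P$ to $P$. For $k\in J$, substitution gives $(BT(z)_i)^k=(B\zeta)^k$. For $k\notin J$,
\[
(BT(z)_i)^k=\beta\one^\top T(z)_i\le\beta\one^\top\zeta\le(B\zeta)^k .
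\]
By Brouwer's theorem, $T$ has a fixed point $z\in P$. It vanishes off $\A$ and satisfies $Hz\le[Df]$, with equality on $\A$. Hence $z=X$. \qed

\subsection{Proof of Proposition~\ref{prop:entry}}

Suppose $\F\ne\emptyset$. We construct responses that contradict Lemma~\ref{lem:test}(b).

\emph{Step 1: responses to given changes in sales.} For a profile $v$, let $\psi_k(v)$ be the unique minimizer of $\ip{\psi}{H\psi}$ subject to $\psi^k=v^k$ and, in the blocks $l\ne k$, to $\psi=0$ on $\F_+$ and $\psi\ge0$ on $\F_0$. The optimality conditions are \eqref{eq:resp}, so $\psi_k(v)$ is a $k$-response. Its rival blocks are the projection of a linear function of $v^k$ onto a closed convex cone, in the norm defined by the corresponding principal submatrix of $H$. Thus $\psi_k$ is Lipschitz and $\psi_k(0)=0$. The same is true of
\[
m(v)=H\Big(v+\sum_k\psi_k(v)\Big).
\]

\emph{Step 2: choosing the changes in sales.} Consider the closed convex set
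\[
\mathcal K=\{v: v=[h]\text{ on }\F_+,\ v\ge[h]\text{ on }\F_0\},
\]
which contains $[h]$. By \eqref{eq:resp}, $\ip{(\psi_k)^l}{(H\psi_k)^l}=0$ for $l\ne k$. Therefore
\[
\ip{v}{m(v)}=\ip{v}{Hv}+\sum_k\ip{\psi_k}{H\psi_k}+\sum_k\sum_{l\ne k}\ip{v^l}{(H\psi_k)^l}.
\]
Take $v\in\mathcal K$ and consider the last sum. Pairs in $\A$ contribute zero, and pairs in $\F_0$ contribute nonnegative amounts. Pairs in $\F_+$ contribute $O(\|v\|)$, because $v=[h]$ there. So there are constants $c_1,c_2>0$ with
\begin{equation}\label{eq:coercive}
\ip{m(v)}{v-[h]}\ge c_1\|v\|^2-c_2\|v\|\qquad\text{for all }v\in\mathcal K .
\end{equation}

We use the theorem of \citet{HS}: if $m$ is a continuous map from a nonempty compact convex subset of a Euclidean space into that space, then the set contains a point $v$ with $\ip{m(v)}{v'-v}\ge0$ for all $v'$ in the set. Apply it to the intersection of $\mathcal K$ with a closed ball about the origin whose radius exceeds both $c_2/c_1$ and $\|[h]\|$. Taking $v'=[h]$ and using \eqref{eq:coercive} shows that $v$ lies in the open ball.

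Fix this $v$, and write $\psi_k=\psi_k(v)$, $w=v+\sum_k\psi_k$, and $m=Hw$. Varying one coordinate of $v'$ at a time gives
\begin{equation}\label{eq:vi}
m=0\ \text{ on }\A,\qquad
m_i^l\ge0\ \text{ and }\ m_i^l(v_i^l-h_i)=0\ \text{ for }(i,l)\in\F_0 .
\end{equation}
Since $v\ge[h]\gg0$ on $\F$, the hypotheses of Lemma~\ref{lem:test}(b) hold. It remains to prove that $\ip{r}{\sigma(v)}>0$.

\emph{Step 3: $\ip{r}{\sigma(w)}\ge0$.} Since $X=0$ on $\F$ and $m=0$ on $\A$, we have $\ip{HX}{w}=\ip{X}{m}=0$. Thus
\[
\ip{r}{\sigma(w)}=\ip{[r]-HX}{w}.
\]
The profile $[r]-HX$ is zero on $\A$ and nonnegative on $\F$. On $\F$, the profiles $v$ and $\psi_k$ are all nonnegative, and hence so is $w$. The claim follows.

\emph{Step 4: $(L+1)\ip{r}{\sigma(v)}>\ip{r}{\sigma(w)}$.} Consider families $\chi=(\chi_1,\dots,\chi_L)$ of profiles with $(\chi_k)^k=0$ for all $k$. On these, define the symmetric bilinear form
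\[
\mathcal E(\chi,\chi')=\sum_k\Big\langle H\Big((L+1)\chi_k-\sum_j\chi_j\Big),\,\chi_k'\Big\rangle .
\]
By the Cauchy--Schwarz inequality, $\langle\sum_k\chi_k,H\sum_k\chi_k\rangle\le L\sum_k\ip{\chi_k}{H\chi_k}$. So $\mathcal E(\chi,\chi)\ge\sum_k\ip{\chi_k}{H\chi_k}$, and $\mathcal E$ is positive definite.

Take $\chi_k=v-\psi_k$. Then
\begin{equation}\label{eq:chi}
\sum_j\chi_j=(L+1)v-w,\qquad (L+1)\chi_k-\sum_j\chi_j=w-(L+1)\psi_k .
\end{equation}
Let $\chi_k^*$ be $[h]$ with its $k$th block replaced by zero. For $l\ne k$, the $l$th block of $H\big((L+1)\chi_k^*-\sum_j\chi_j^*\big)$ is $(L+1)Eh-(L-1)Dh$, which equals $r$ by \eqref{eq:VDE}. Hence
\begin{equation}\label{eq:pair}
\mathcal E(\chi^*,\chi)=\sum_k\ip{r}{\sigma(\chi_k)}=(L+1)\ip{r}{\sigma(v)}-\ip{r}{\sigma(w)}.
\end{equation}
By \eqref{eq:chi},
\[
\mathcal E(\chi,\chi^*-\chi)=\sum_k\sum_{l\ne k}\sum_i
\Big(m_i^l-(L+1)(H\psi_k)_i^l\Big)\Big(h_i-v_i^l+(\psi_k)_i^l\Big).
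\]
The first factor vanishes on $\A$, and the second vanishes on $\F_+$. On $\F_0$, conditions \eqref{eq:resp} and \eqref{eq:vi} reduce the product to
\[
m_i^l(\psi_k)_i^l+(L+1)(H\psi_k)_i^l(v_i^l-h_i)\ge0 .
\]
Therefore $\mathcal E(\chi^*,\chi)\ge\mathcal E(\chi,\chi)$.

It remains to check that $\chi\ne0$. Otherwise $v=\psi_k$ for every $k$, so $v$ satisfies \eqref{eq:resp} at every pair. Since $v$ is positive on $\F$, this forces $\F_+=\emptyset$ and $Hv=0$. Then $v=0$, which is impossible because $\F\ne\emptyset$. So the expression in \eqref{eq:pair} is strictly positive.

Steps 3 and 4 give $\ip{r}{\sigma(v)}>0$, contradicting Lemma~\ref{lem:test}(b). \qed

\subsection{Proof of Theorem~\ref{thm:unique}}

Fix an equilibrium. We first show that it is enough to prove $\F=\emptyset$.

Suppose $\F=\emptyset$. For any $y\in\R^n$, let $\psi^k=y$ and $\psi^l=-E^{-1}Cy$ for $l\ne k$. This is a $k$-response, and $(H\psi)^k=Qy$ by \eqref{eq:schur}. Applying Lemma~\ref{lem:test}(a) to $y$ and $-y$ gives
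\[
(Hx)^k+Qx^k=r\qquad\text{for all }k .
\]
This linear system has a positive definite matrix. The profile $[x^*]$ solves it, since $Dx^*+Qx^*=Eh+Kh=r$. So $x=[x^*]$. All slacks are zero, and hence $p^k=a-Dx^*=p^*$ for every $k$.

\medskip
\noindent\textbf{Part (i).} Let $L=2$ and suppose $\F\ne\emptyset$. Write $S=K+C$, so that $(Hz)^1=Sz^1+Cz^2$ and $(Hz)^2=Sz^2+Cz^1$.

\emph{Step 1: the profile $w$.} Let $X$ be given by Lemma~\ref{lem:alloc} with $f=\varphi$. Put $w=2([\varphi]-X)$ and $m=Hw$. Then
\[
w=2[\varphi]\text{ on }\F,\qquad m=0\text{ on }\A,\qquad m\ge0,\qquad \sigma(w)\ge0 .
\]
Since $\F\ne\emptyset$, we have $w\ne0$, and
\[
0<\ip{w}{Hw}=2\ip{[\varphi]}{m}=2\ip{D\varphi}{\sigma(w)}.
\]
Hence $\sigma(w)\ne0$.

\emph{Step 2: a quadratic program.} Define $H'$ by
\[
(H'\xi)^1=2S\xi^1-C\xi^2,\qquad (H'\xi)^2=2S\xi^2-C\xi^1 .
\]
It acts on $\xi^1+\xi^2$ through $2S-C=V$, and on $\xi^1-\xi^2$ through $R:=2S+C=2(K+\frac32C)$. Both matrices are covered by Lemma~\ref{lem:stab}, so $H'$ is positive definite. Let $\xi$ minimize
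\[
\tfrac12\ip{\xi}{H'\xi}-\ip{m}{\xi}
\quad\text{subject to}\quad
\xi=[\varphi]\text{ on }\F_+,\quad \xi\le[\varphi]\text{ on }\F_0 .
\]
Put $e=H'\xi$. The optimality conditions give $e=m=0$ on $\A$. On $\F_0$ they give $e\le m$, with equality wherever $\xi_i^k<\varphi_i$. Since $m\ge0$, every pair satisfies
\begin{equation}\label{eq:signs}
e_i^k<0\ \Longrightarrow\ \xi_i^k=\varphi_i,
\qquad\qquad
e_i^k>0\ \Longrightarrow\ \xi_i^k\le\varphi_i .
\end{equation}

\emph{Step 3: a maximum principle.} Let $s=\xi^1+\xi^2$ and $\tau=\xi^1-\xi^2$, so that
\[
Vs=e^1+e^2,\qquad R\tau=e^1-e^2 .
\]
We claim that
\begin{equation}\label{eq:box}
s\ge0\qquad\text{and}\qquad|\tau|\le2\varphi .
\end{equation}
Each matrix $Z\in\{V,R\}$ has nonpositive off-diagonal entries and satisfies $Z\varphi\gg0$. Consequently,
\begin{equation}\label{eq:mp}
y\le t\varphi,\quad y_i=t\varphi_i,\quad t>0
\quad\Longrightarrow\quad
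(Zy)_i\ge t(Z\varphi)_i>0 .
\end{equation}
Define
\[
\Gamma=\max_i\frac{|\tau_i|}{\varphi_i},\qquad
M=\max\Big\{0,\ \max_i\frac{-s_i}{\varphi_i}\Big\}.
\]
These quantities and \eqref{eq:signs} are unchanged if the two platforms are relabeled.

First, $s\le(\Gamma+2)\varphi$. To see this, let $i$ maximize $s_i/\varphi_i$, and assume the maximum is positive. By \eqref{eq:mp}, $e_i^1+e_i^2>0$. By \eqref{eq:signs}, $\xi_i^k\le\varphi_i$ for some $k$. So $s_i\le2\xi_i^k+|\tau_i|\le(2+\Gamma)\varphi_i$.

Second, $\Gamma\le M+2$. Assume $\Gamma>0$, and relabel so that $\tau_i=\Gamma\varphi_i$ for some $i$. By \eqref{eq:mp}, $e_i^1>e_i^2$. Suppose $e_i^1\le0$. Then $e_i^2<0$, so $\xi_i^2=\varphi_i$ and $s_i=(\Gamma+2)\varphi_i$. The first bound and \eqref{eq:mp} then give $e_i^1+e_i^2>0$, a contradiction. Hence $e_i^1>0$, so $\xi_i^1\le\varphi_i$ and $\tau_i=2\xi_i^1-s_i\le(2+M)\varphi_i$.

Third, $M=0$. Otherwise $s_i=-M\varphi_i<0$ for some $i$, and \eqref{eq:mp} applied to $-s$ gives $e_i^1+e_i^2<0$. Relabel so that $e_i^2<0$. Then
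\[
\xi_i^2=\varphi_i,\qquad \xi_i^1=-(M+1)\varphi_i,\qquad -\tau_i=(M+2)\varphi_i .
\]
By the second bound, \eqref{eq:mp} applies to $-\tau$ at $i$ and gives $e_i^1<e_i^2<0$. Then \eqref{eq:signs} forces $\xi_i^1=\varphi_i$, a contradiction. This proves \eqref{eq:box}.

\emph{Step 4: the deviations.} Set
\[
v=\frac{w+\xi}3,\qquad \eta=\frac{w-2\xi}3,\qquad
\psi_1=(v^1,\eta^2),\qquad \psi_2=(\eta^1,v^2).
\]
Then $v+\psi_1+\psi_2=2v+\eta=w$, and
\[
(H\psi_1)^2=S\eta^2+Cv^1=\frac{m^2-e^2}3,\qquad
(H\psi_2)^1=S\eta^1+Cv^2=\frac{m^1-e^1}3,
\]
where superscripts index platforms. On $\F$ we have $\eta=\frac23([\varphi]-\xi)$. The constraints and optimality conditions of Step 2 therefore show that each $\psi_k$ is a $k$-response.

By \eqref{eq:box}, $\xi^k=(s\pm\tau)/2\ge-\varphi$, so $v\ge[\varphi]/3$ on $\F$. Also $Hw=0$ on $\A$. Lemma~\ref{lem:test}(b) thus gives $\ip{r}{\sigma(v)}\le0$. But $3\sigma(v)=\sigma(w)+s$ is nonnegative and nonzero, and $r\gg0$. This contradiction shows that $\F=\emptyset$.

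\medskip
\noindent\textbf{Part (ii).} Let $f=D^{-1}r$. Then $Df=r\gg0$, and $Kf=D^{-1}Kr\ge0$ by \eqref{eq:star}. Lemma~\ref{lem:alloc} shows that the profile $X$ of Proposition~\ref{prop:entry} satisfies $HX\le[r]$. Hence $\F=\emptyset$.

\medskip
\noindent\textbf{Part (iii).} Suppose the consumers in a set $N_1$ buy from every platform and the others buy nothing. Let $D_1$ be the principal submatrix of $D$ indexed by $N_1$. The profile in Proposition~\ref{prop:entry} is $X=[y]$, where $y$ vanishes off $N_1$ and equals $D_1^{-1}r_{N_1}\ge0$ on $N_1$. For $i\notin N_1$, we have $(HX)_i^k=(Dy)_i\le0<r_i$, because the off-diagonal entries of $D$ are nonpositive. Hence $\F=\emptyset$.

Finally, if all platforms post the same prices, uniqueness of the consumption equilibrium gives $x^1=\dots=x^L$. So every symmetric equilibrium has the form just considered. \qed

\subsection{Proof of Corollary~\ref{cor:prim}}

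By \eqref{eq:dd}, $d_\theta K=(1-\theta)D+L(\theta-\beta)I$. Thus
\[
d_\theta D^{-1}Kr=(1-\theta)r+L(\theta-\beta)D^{-1}r,
\]
which is nonnegative in case (a). Case (b) says that $Kr\ge0$, and $D^{-1}$ has nonnegative entries. So \eqref{eq:star} holds in both cases, and Theorem~\ref{thm:unique}(ii) applies. On a regular network the common degree equals $\rho(G)$, so with equal $r_i$ case (b) follows from Assumption~\ref{ass:stab}. \qed

\subsection{Proof of Corollary~\ref{cor:sign}}

By Theorem~\ref{thm:unique} and Corollary~\ref{cor:prim}, every platform posts $p^*$ and sells $x^*\gg0$. Put $r=(a_0-c_0)\one$ in \eqref{eq:price} and subtract coordinate $j$ from coordinate $i$. The sign statements follow because $\kappa_\beta$ and $\kappa_\theta$ are positive. \qed

\end{document}
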